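\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,tikz}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\fb}{\breve f}
\newcommand{\gb}{\breve g}
\newcommand{\hb}{\breve h}
\newcommand{\upto}{\mathbin{.\,.}}

\begin{document}

\title{Stable Numerical Polynomial Multiplication\\ by Following Tangents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Building on work of van der Hoeven, Bui showed that two polynomials of degree at most $n$
with $p$-word floating-point coefficients can be multiplied with small relative Newton error
in time $O(np\log(np))$. We give a short proof of this theorem in the same setting
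(a $w$-bit word RAM, $n\le 2^w$, exponents of $O(1)$ words), with error constant $3$ in place of $23$.
Successive tangents to the Newton polygon cut the output into blocks, and a block of $\ell$
coefficients needs fewer than $4\ell$ coefficients of each factor.
This removes the covering argument on which Bui's time bound rests.

Bui's bound for near-convex min-plus convolution follows as a corollary.
\end{abstract}

\section{Introduction}

A product of polynomials with integer coefficients reduces to one product of long integers.
Floating-point coefficients are harder when their exponents lie far apart.
For $\sum_{i\le n}x^i/i!$, passing to a common exponent creates integers of
$\Theta(n\log n)$ bits, even if only a few bits of each output are wanted.

Van der Hoeven \cite{vdH} proposed to measure the error in each output coefficient against a Newton polygon,
and gave a fast algorithm for this \emph{relative Newton error}.
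Bui \cite[Theorems 1 and 2]{Bui} found a simpler algorithm and proved the following.
\begin{quote}
On a word RAM with $w$-bit words, consider two polynomials of degrees $m\le n\le 2^w$ whose coefficients have
$p$-word mantissas and $O(1)$-word exponents. Their product can be computed with relative Newton error
at most $23(m+1)2^{-wp}$ in time $O(np\log(np))$.
\end{quote}
We prove this statement with $3$ in place of $23$.

Like Bui, we cut the output indices into intervals and spend one scaled integer product on each.
The input ranges used by different intervals overlap, and the main labour in \cite{Bui} is to show
that their total length is $O(n)$. We choose the intervals so that each of them pays for its own input.
At the first index not yet handled, go about $wp$ below the Newton polygon.
From there draw the tangent to the polygon, and follow it until it is again that far below.
The gap between polygon and tangent is then large at \emph{both} ends of the interval and zero somewhere inside.
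By convexity it grows quickly outside, so distant input coefficients are negligible.

Section~\ref{sec:scaling} treats one interval, and Lemma~\ref{lem:tangent} constructs the intervals.
The complete method is Algorithm~\ref{alg:main}. Its error is bounded in Theorem~\ref{thm:accuracy}
and its running time in Theorem~\ref{thm:time}.

\section{Notation}
\label{sec:notation}

We keep the notation of \cite{Bui}: $[i\upto j]=\{i,i+1,\dots,j\}$ and $[n]=[0\upto n]$.
The convolution of two finitely supported sequences is $(A*B)(t)=\sum_s A(s)B(t-s)$.
Inside $O(\cdot)$, a logarithm is understood to be at least $1$.

The machine is the usual word RAM with $w$-bit words. Word operations take constant time, and
addresses, hence also $p$, fit in $O(1)$ words.
The set $\F$ consists of the numbers $\pm\mu 2^e$ with integers $0\le\mu<2^{wp}$ and $e$.
Input exponents occupy $O(1)$ words, and so will all exponents that we compute.

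The factors are $a\colon[n]\to\F$ and $b\colon[m]\to\F$, where $m\le n$ and $1\le n\le 2^w$.
Put $N=n+m$ and $c=a*b$. Zeros at either end of a factor only contribute exact zeros to $c$,
so we assume that $a(0),a(n),b(0),b(m)$ are nonzero.

Let $\fb$ and $\gb$ be the lower convex hulls of $-\lceil\log_2|a|\rceil$ and $-\lceil\log_2|b|\rceil$,
where a zero coefficient gives the value $+\infty$. For $k\in[N]$ let
\[
\hb(k)=\min_{i+j=k}\bigl(\fb(i)+\gb(j)\bigr).
\]
We call $\hb$ the \emph{Newton polygon}, and a pair $(i,j)$ attaining the minimum a \emph{witness} for $k$.
The definitions give
\begin{equation}\label{eq:size}
|a(i)|\le 2^{-\fb(i)},\qquad |b(j)|\le 2^{-\gb(j)},\qquad |c(k)|\le(m+1)2^{-\hb(k)}.
\end{equation}

\begin{definition}[{\cite[Definition 5]{Bui}}]\label{def:error}
An approximation $\tilde c$ to $c$ has \emph{relative Newton error}
$\max_{k\in[N]}2^{\hb(k)}\,|\tilde c(k)-c(k)|$.
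\end{definition}

Two parameters are fixed throughout:
\[
\tau=wp+9,\qquad \eps=2^{2-2\tau}.
\]

\section{Prior works}
\label{sec:prior}

We rely on three standard tools, all of which are also needed in \cite{Bui}.
\begin{itemize}
\item Two $L$-word integers can be multiplied in time $O(L\log L)$ \cite{Furer}.
By Kronecker substitution, the exact convolution of two sequences of $O(\ell)$ integers
of $O(p)$ words therefore takes time $O(\ell p\log(\ell p))$, provided $\log\ell=O(w)$.
\item Floating-point numbers with $P=O(wp)$ mantissa bits can be multiplied or divided with
relative error at most $2^{1-P}$ in time $O(p\log p)$.
Rounding one to the nearest element of $\F$ takes time $O(p)$ and has relative error at most $2^{-wp}$
\cite[Chapter 3]{BZ}. The leading bit of a word, needed for normalization and for $\lceil\log_2|a|\rceil$,
can be located in constant time \cite{FW}.
\item The lower convex hull of points sorted by abscissa takes linear time \cite{Andrew}.
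Thus $\fb$ and $\gb$ are found in time $O(np)$. Their values are quotients of $O(1)$-word integers,
which we call \emph{short rationals}.
\end{itemize}
The next lemma is also classical.

\begin{lemma}\label{lem:merge}
The sequence $\hb$ is convex and its values are short rationals.
Given $\fb$ and $\gb$, it can be computed in time $O(n)$, together with a witness for every index.
\end{lemma}
\begin{proof}
Up to a constant, $\fb(i)+\gb(j)$ is the sum of the first $i$ successive differences of $\fb$
and the first $j$ of $\gb$. Both lists of differences are sorted. After $k$ steps, a merge of these lists has taken
the $k$ smallest entries, so its position $(i,j)$ is a witness for $k$, and $\hb(k)=\fb(i)+\gb(j)$.
The differences of $\hb$ form the merged list, which is sorted.
\end{proof}

Several ideas below are borrowed. Scaling the variable according to the Newton polygon comes from \cite{vdH},
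which we cite as it is described in \cite{Bui}. The use of one integer product per interval of outputs,
with scale factors formed by repeated multiplication, is taken from \cite{Bui}.
For polynomial \emph{evaluation}, Anton, Mihalache and Vigneron \cite{AMV} and Imbach and Moroz \cite{IM}
discard the monomials that lie far from a tangent to the Newton polygon.
The construction closest to ours is \cite[Section 2]{IM}. It also draws tangents from points below the polygon,
but it advances by a different rule and bounds the total length of its index ranges by an area argument.
Our rule is a discrete form of the greedy walk between two nested convex polygons,
familiar from Aggarwal, Booth, O'Rourke, Suri and Yap \cite{ABOSY}.
Our contribution is the observation that this walk, applied to $\hb$, confines both factors
to ranges proportional to the length of each step.

\section{Related problems}

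An integer sequence is \emph{$\Delta$-near convex} if it exceeds its lower convex hull by at most $\Delta$.
Bringmann and Cassis \cite{BC} compute the min-plus convolution of two such sequences in time
$\widetilde O(n\Delta)$. Vaughn \cite{Vaughn} simplifies their analysis, keeping a cover by rectangles of
total side length $O(n\log n)$. The following bound is stated in \cite[Section 4]{Bui}.
It follows from Theorems~\ref{thm:accuracy} and~\ref{thm:time} by the folklore device of
moving the entries into exponents, and it is not used later.

\begin{corollary}
Let $f\colon[n]\to\Z$ and $g\colon[m]\to\Z$ be $\Delta$-near convex, where $m\le n\le2^w$,
and the entries and $\Delta\ge1$ are $O(1)$-word integers. Then all values
$h(k)=\min_{i+j=k}(f(i)+g(j))$ can be computed in time $O(n\Delta\log(n\Delta))$.
\end{corollary}
\begin{proof}
Put $W=w+4$, so that $m+1\le2^{W-3}$. Multiply $a=2^{-Wf}$ by $b=2^{-Wg}$ with
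$p=\lceil(2\Delta+1)W/w\rceil=O(\Delta)$. For these factors, $1\le 2^{Wh(k)}c(k)\le m+1$ and
$Wh(k)\le\hb(k)+2W\Delta$. Theorem~\ref{thm:accuracy} gives
$2^{Wh(k)}|\tilde c(k)-c(k)|\le3(m+1)2^{-W}\le 3/8$.
Hence $\frac12\le2^{Wh(k)}\tilde c(k)<2^{W-1}$, and the exponent of $\tilde c(k)$ determines $h(k)$.
\end{proof}

\section{Linear scaling}
\label{sec:scaling}

\begin{definition}
A \emph{block} $(K,r,\sigma)$ consists of an interval $K\subseteq[N]$ of $\ell$ integers,
an index $r\in K$ and a short rational $\sigma$, such that the gap
\[
d(k)=\hb(k)-\hb(r)-\sigma(k-r)
\]
satisfies
\begin{equation}\label{eq:block}
0\le d(k)\le\tau\quad(k\in K),\qquad\quad
d(k)\ge\tau\,\frac{|k-r|}{\ell}\quad(k\in[N]\setminus K).
\end{equation}
\end{definition}

Fix a block. Take a witness $(i,j)$ for $r$ and any number $\lambda>0$ with $|\log_2\lambda-\sigma|\le1/\ell$.
Put $\alpha=\lfloor\fb(i)\rfloor$ and $\beta=\lfloor\gb(j)\rfloor$. With $a$ and $b$ extended by zeros, define
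\[
A(s)=2^{\alpha}\lambda^s a(i+s),\qquad B(s)=2^{\beta}\lambda^s b(j+s),\qquad
S(k)=2^{-\alpha-\beta}\lambda^{r-k}.
\]
Since $i+j=r$, we have the exact identity
\begin{equation}\label{eq:identity}
c(k)=S(k)\,(A*B)(k-r).
\end{equation}
Algorithm~\ref{alg:block} evaluates it in fixed point, ignoring all entries with $|s|\ge2\ell$.

\begin{algorithm}[ht]
\caption{The output coefficients in one block.}
\label{alg:block}
\begin{algorithmic}[1]
\Procedure{BlockProduct}{$K,r,\sigma$}
\State choose $i,j,\lambda,\alpha,\beta$ as above; entries of $\bar A,\bar B$ not set below are $0$
\For{$|s|<2\ell$}
\State if $i+s\in[n]$, set $\bar A(s)$ to an element of $\eps\Z$ within $\eps$ of $A(s)$
\State if $j+s\in[m]$, set $\bar B(s)$ to an element of $\eps\Z$ within $\eps$ of $B(s)$
\EndFor
\State $\bar C\gets\bar A*\bar B$ \Comment{one exact integer convolution}
\For{$k\in K$}
\State $\tilde c(k)\gets S(k)\,\bar C(k-r)$, in $\F$, with relative error at most $2^{1-wp}$
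\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:block}
For every $k\in K$, Algorithm~\ref{alg:block} achieves
\[
|\tilde c(k)-c(k)|\le3(m+1)\,2^{-wp}\,2^{-\hb(k)}.
\]
\end{proposition}
\begin{proof}
Whenever $i+s\in[n]$, we have $\hb(r+s)\le\fb(i+s)+\gb(j)$, with equality at $s=0$. Subtracting gives
\begin{equation}\label{eq:transfer}
\fb(i+s)-\fb(i)\ \ge\ \hb(r+s)-\hb(r)\ =\ \sigma s+d(r+s).
\end{equation}
By \eqref{eq:size} and the choice of $\alpha$ and $\lambda$, it follows that
\[
\log_2|A(s)|\le |s|/\ell-d(r+s).
\]
If $|s|<\ell$, the right side is at most $1$. Otherwise $r+s\notin K$, and by \eqref{eq:block} it is at most
$(1-\tau)|s|/\ell$. So $|A(s)|\le2$ for all $s$, and $|A(s)|\le\eps$ for $|s|\ge2\ell$.
In particular $|\bar A(s)-A(s)|\le\eps$ for \emph{all} $s$, including the ignored ones. The same holds for $B$.

Each product $\bar A(s)\bar B(t)$ is therefore within $4\eps+\eps^2\le5\eps$ of $A(s)B(t)$.
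Both products vanish unless $j+t\in[m]$, so every entry of $\bar C$ is within $5(m+1)\eps$ of the same entry of $A*B$.
For $k\in K$ we have $|k-r|<\ell$, and hence
\[
\log_2S(k)\le 3-\hb(r)-\sigma(k-r)=3+d(k)-\hb(k)\le3+\tau-\hb(k).
\]
Write $y=S(k)\bar C(k-r)$ and $E=(m+1)2^{-\hb(k)}$. Then \eqref{eq:identity} gives
\[
|y-c(k)|\le5\eps\,2^{\tau+3}E=160\cdot2^{-\tau}E\le\tfrac12\,2^{-wp}E.
\]
As $|c(k)|\le E$, we get $|y|\le\frac54E$. The last step adds an error of at most
$2^{1-wp}|y|\le\frac52\,2^{-wp}E$.
\end{proof}

\section{The main algorithm}

\subsection{Finding a block}

A block can be started at any index but the last, as in Figure~\ref{fig:walk}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=0.7,yscale=0.6]
\draw[thick] plot[domain=-6.3:6.3,samples=60] (\x,{0.1*(\x)*(\x)});
\draw[dashed] plot[domain=-6.3:6.3,samples=60] (\x,{0.1*(\x)*(\x)-0.9});
\node[right] at (6.3,4.0) {$\hb$};
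\node[right] at (6.3,3.05) {$\hb-\tau$};
\draw[blue,thick] (-6,2.7)--(0,-0.9)--(6,2.7);
\draw (-6.5,-1.5)--(6.5,-1.5);
\draw[dotted] (-6,3.6)--(-6,-1.5) node[below] {$u$};
\draw[dotted] (-3,0.9)--(-3,-1.5) node[below] {$r$};
\draw[dotted] (0,0)--(0,-1.5) node[below] {$v$};
\end{tikzpicture}
\caption{Two consecutive blocks, drawn schematically. The first tangent starts $\tau$ below the polygon at $u$,
touches it at $r$, and leaves the strip at $v$.}
\label{fig:walk}
\end{figure}

\begin{lemma}\label{lem:tangent}
Given $\hb$ and $0\le u<N$, a block $(K,r,\sigma)$ with $\min K=u$ can be found in time $O(|K|)$.
\end{lemma}
\begin{proof}
For $k>u$, the line from $(u,\hb(u)-\tau)$ to $(k,\hb(k))$ has slope
\[
q(k)=\frac{\hb(k)-\hb(u)+\tau}{k-u}.
\]
Scan to the first $r>u$ such that $r=N$ or $q(r+1)\ge q(r)$, and put $\sigma=q(r)$.
Continue to the first $v>r$ such that $v=N+1$ or $d(v)>\tau$. Put $K=[u\upto v-1]$, so $\ell=v-u$.
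This takes $O(\ell)$ operations on short rationals.

The gap $d$ is convex, with $d(u)=\tau$, $d(r)=0$, and $d(k)=(k-u)(q(k)-\sigma)$ for $k>u$.
By the choice of $r$, it is nonnegative at the neighbours of $r$ in $[N]$, and hence everywhere.
It is at most $\tau$ on $[u\upto r]$ by convexity, and on $[r\upto v-1]$ by the choice of $v$.

Convexity and $d(r)=0$ also imply that $d(k)/|k-r|$ does not decrease as $k$ moves away from $r$ on either side.
This ratio is at least $\tau/\ell$ at $k=u$, and also at $k=v$ if $v\le N$.
So it is at least $\tau/\ell$ on all of $[N]\setminus K$, which completes \eqref{eq:block}.
\end{proof}

\subsection{The algorithm}

Algorithm~\ref{alg:main} places these blocks end to end.

\begin{algorithm}[ht]
\caption{Multiplication by following tangents.}
\label{alg:main}
\begin{algorithmic}[1]
\Procedure{TangentProduct}{$a,b$}
\State compute $\fb$, $\gb$, $\hb$ and the witnesses; \ $u\gets0$
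\While{$u<N$}
\State $(K,r,\sigma)\gets$ the block starting at $u$ given by Lemma~\ref{lem:tangent}
\State \Call{BlockProduct}{$K,r,\sigma$}
\State $u\gets u+|K|$
\EndWhile
\State $\tilde c(N)\gets a(n)b(m)$, rounded to $\F$
\State \Return $\tilde c$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:accuracy}
For inputs as in Section~\ref{sec:notation}, Algorithm~\ref{alg:main} returns $\tilde c\colon[N]\to\F$
with relative Newton error at most $3(m+1)2^{-wp}$.
\end{theorem}
\begin{proof}
Every $k<N$ lies in a block, where Proposition~\ref{prop:block} applies.
The value $\tilde c(N)$ is within $2^{1-wp}|c(N)|$ of $c(N)=a(n)b(m)$, which suffices by \eqref{eq:size}.
\end{proof}

\section{Time complexity of the main algorithm}

Identity \eqref{eq:identity} holds for every $\lambda>0$, so $2^\sigma$ is never needed to full precision.

\begin{lemma}\label{lem:time}
On a block of length $\ell$, Algorithm~\ref{alg:block} can be carried out in time $O(\ell p\log(\ell p))$.
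\end{lemma}
\begin{proof}
Note that $\log\ell=O(w)$. Let $\theta=\sigma-\lfloor\sigma\rfloor$.
Sum $O(\log\ell)$ terms of the series $\ln2=\sum_{t\ge1}2^{-t}/t$, and then of the Taylor series of
$\exp(\theta\ln2)$, in fixed point with $O(\log\ell)$ bits.
In time $O(\log\ell)$ this gives a number $\mu$ within $1/(4\ell)$ of $2^\theta\in[1,2)$.
Then $\lambda=2^{\lfloor\sigma\rfloor}\mu$ satisfies $|\log_2\lambda-\sigma|\le1/\ell$.

Now work with $P$-bit mantissas. Form $1/\lambda$, and then the powers $\lambda^s$ for $|s|<2\ell$ by repeated multiplication.
One more multiplication gives each required value $A(s)$, $B(s)$ or, once $\bar C$ is known, $S(k)\bar C(k-r)$.
Each computed value is the true one times $O(\ell)$ factors $1+\delta$ with $|\delta|\le2^{1-P}$.
So $P=2\tau+\lceil\log_2\ell\rceil+O(1)=O(wp)$ keeps all relative errors below $2^{-2\tau}=\eps/4$,
at a total cost of $O(\ell p\log p)$.
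Since $|A|,|B|\le2$, rounding to the nearest multiple of $\eps$ gives valid entries of $\bar A$ and $\bar B$.
Since $\eps/4\le2^{-wp-1}$, rounding to the nearest element of $\F$ gives a valid $\tilde c(k)$.

Finally, $\bar A/\eps$ and $\bar B/\eps$ are sequences of fewer than $4\ell$ integers of absolute value at most $2^{2\tau}$.
These have $O(p)$ words, so $\bar C$ takes time $O(\ell p\log(\ell p))$.
\end{proof}

\begin{theorem}\label{thm:time}
For inputs and machine as in Section~\ref{sec:notation}, Algorithm~\ref{alg:main} runs in time $O(np\log(np))$.
\end{theorem}
\begin{proof}
The steps outside the loop take time $O(np+p\log p)$ by Section~\ref{sec:prior}.
By Lemmas~\ref{lem:tangent} and~\ref{lem:time}, a block of length $\ell$ takes time $O(\ell p\log(np))$.
The blocks are disjoint, so their lengths add up to at most $N+1\le2n+1$.
\end{proof}

\section{Discussion}

\subsection{Comparison with the earlier proof}

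The proof in \cite{Bui} takes place in the plane of index pairs $(i,j)$, where it covers the significant products
$a(i)b(j)$ by rectangles. It uses the monotone paths lemma of \cite{BC}.
It shows that $\fb$ and $\gb$ are nearly affine with a common slope on each rectangle
(Proposition 3 and Lemmas 2--4 there). It then controls the shapes and the total perimeter of the rectangles
through second differences of $\hb$ and a case analysis of overlapping squares (Lemmas 5--10 and Proposition 4).

Lemma~\ref{lem:tangent}, which concerns a single convex sequence, and inequality \eqref{eq:transfer}
replace all of these steps. Truncation and input rounding are also covered by one estimate.
The implementation needs no high-precision exponential, and it does without the power-of-two denominators
and constant-time approximate square roots assumed in \cite[Lemmas 12 and 13]{Bui}.

\subsection{Scope of the result}

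Definition~\ref{def:error} measures the error against $\hb$, which depends only on the sizes of the input coefficients.
The original definition in \cite{vdH} uses the hull of $-\log_2|c|$ instead.
As shown in \cite[Section 8.2]{Bui}, cancellation can make that requirement exponentially stricter,
and we make no claim about it. Nor have we compared the algorithms in practice.

The bound $O(L\log L)$ for integer multiplication plays no special role.
Suppose that $L$-word integers are multiplied in time $M(L)$, where $M(L)/L$ is nondecreasing and $M(2L)=O(M(L))$.
Then a block costs $O(M(\ell p))$, and the whole product costs $O(M(np))$.

\end{document}
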